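# Sharp Bounds for Treatment Effect Generalization under Many Weak Effect Modifiers

Claude

*Autonomous unpublished manuscript*

## Abstract

The outcome-shift sensitivity model limits the likelihood ratio between target and trial outcome distributions to $[\Lambda^{-1},\Lambda]$, whatever the number of unmeasured effect modifiers behind the shift. Its sharp bounds move the mean by a multiple of the outcome standard deviation $\sigma$, and one strong modifier attains them. We ask whether many weak modifiers can do the same. They cannot. If the modifiers are independent and additive, each changes the outcome by at most $b$, and the noise is light-tailed, then the largest possible mean shift is

$$\frac{b\log\Lambda}{\pi}\left\{W\!\left(\frac{8\pi^2\sigma^2}{b^2\log\Lambda}\right)+o(1)\right\}\qquad(\sigma/b\to\infty),$$

where $W$ is the Lambert function. The shift is thus logarithmic in $\sigma$, however many modifiers there are. We give an explicit bound valid for all parameter values, and a matching construction with binary modifiers. We also treat dependent modifiers and tail-trimmed likelihood ratios, where the sharp constant passes through the odd integers as less of the tail is discarded. The resulting treatment effect bounds need only a weighted mean and variance from each trial arm.

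## 1 Introduction

A treatment effect measured in a randomized trial carries over to a target population only if the two populations respond alike at given covariate values. Unmeasured effect modifiers can break this link. Asiaee, Pal, Beck and Huling (2026) quantify the damage by allowing the conditional outcome density in the target to differ from that in the trial by a factor of at most $\Lambda$. They show that the worst case inflates the density on one side of a threshold and deflates it on the other.

An attraction of their model, which they point out, is that it need not count modifiers. A single $\Lambda$ covers their combined effect, so the bounds are valid both for one strong modifier and for many weak ones. This leaves open whether the bounds are *sharp* in both cases. The distinction matters for outcomes such as polygenic drug response, where populations differ at many loci and no single locus has a large effect.

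Two quick arguments suggest different answers. The outcome-shift bounds permit a mean shift of order $\sigma$, which for $k$ comparable modifiers of strength $b$ is $b\sqrt k$. But if every modifier is pushed in the same direction, the likelihood ratios multiply in the tails, and the permitted shift is only of order $b$. The constraint concerns only the sum of the modifiers, so shifts in opposite directions may cancel in the likelihood ratio while still moving the mean. The problem is to find how much such cancellation can achieve.

Our contributions are the following.

- **Sharp population-level bounds.** We determine the largest mean shift at a given trial variance, up to an additive $o(b)$ for fixed $\Lambda$ (Theorem 3). Cancellation gains a logarithmic factor and no more. For a trial with $k$ binary modifiers of evenly spread prevalence, the endpoints of the identified set are asymptotically $\pm\pi^{-1}b\log\Lambda\log k$, in place of order $b\sqrt k$ (Theorem 4).

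- **The tipping point.** To overturn an effect of $2\delta$ standard deviations, weak modifiers need $\log\Lambda\sim\pi\delta(\sigma/b)/\log(\sigma/b)$ in the worst case (Corollary 5). The unrestricted tipping point stays bounded in this regime.

- **The role of the assumptions.** Sparse dependence preserves the logarithmic rate (Proposition 6). If the ratio is bounded only within $T$ standard deviations of the mean, the largest shift is asymptotically $d\sigma\log\Lambda/T$, for an odd integer $d$ determined by the growth of $T$ (Theorem 7).

## 2 Related work

**Sensitivity analysis for external validity violations.** Our starting point is Asiaee et al. (2026). Wang (2026) uses the same restriction for quantile effects. Nie, Imbens and Wager (2021) bound the density ratio of the modifiers themselves. Section 4.3 shows that for weak modifiers their model and the outcome-shift model differ by an unbounded factor. Asiaee, Pal and Huling (2026) parameterize bias by aggregate moderator strength and imbalance. To our knowledge, the outcome-shift bounds have not been studied under a limit on the strength of each individual modifier.

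**Connection to confounding sensitivity analysis.** The threshold bounds parallel those of Dorn and Guo (2023) for the model of Tan (2006). The idea that a hidden variable must have a minimum effect on the outcome to explain a finding goes back to Cornfield et al. (1959); see also Ding and VanderWeele (2016). Zhang, Xu and Tan (2025) add an outcome restriction to Tan's model. These works limit the effect of the hidden variables taken together. Our modifiers may jointly account for all of the outcome variance.

**Sums of independent variables.** Bernoulli sums with logarithmically many matching moments are close in total variation (Roos, 2000; Daskalakis and Papadimitriou, 2015). Dümbgen and Wellner (2020) bound their density ratio to a Poisson law. Michelen and Sahasrabudhe (2019) derive normal approximations, with a sharp logarithmic loss, from zero-free regions of generating functions. We also use a zero-free region. Our upper bound adapts the classical interpolation proof of Bernstein's inequality (Boas, 1954, Ch. 11). Our extremal example uses the known factorization of the discrete normal law by Jacobi's triple product (see Kemp, 1997).

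## 3 Problem Formulation and Notation

Superscripts $r$ and $o$ refer to the trial and the target. In the trial we observe covariates $X$, a randomized treatment $A\in\{-1,+1\}$ and the outcome $Y=Y(A)$. In the target we observe only $X$. We assume positivity, covariate overlap and finite second moments.

Let $\mu_a^s(x)=\mathbb E^s[Y(a)\mid X=x]$, and let $\sigma_a^2(x)$ be the conditional variance in the trial. With $\Delta_a(x)=\mu_a^o(x)-\mu_a^r(x)$, the target average treatment effect is

$$\tau^o=\tau^{\rm tr}+\mathbb E^o[\Delta_{+1}(X)-\Delta_{-1}(X)],\qquad \tau^{\rm tr}:=\mathbb E^o[\mu^r_{+1}(X)-\mu^r_{-1}(X)].\tag{1}$$

The transported effect $\tau^{\rm tr}$ is identified. For fixed $(a,x)$ we write $P$ and $Q$ for the trial and target laws of $Y(a)$, $\mu$ and $\sigma^2$ for the mean and variance of $P$, and $\Delta$ for the mean shift.

The outcome-shift model requires

$$\Lambda^{-1}P\le Q\le\Lambda P.\tag{2}$$

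Throughout, $\Lambda>1$ and $L=\log\Lambda$. Under (2) alone, the threshold solution of Asiaee et al. (2026) gives

$$\sup\Delta=(\Lambda-\Lambda^{-1})\int_{\Lambda/(1+\Lambda)}^1\{P^{-1}(u)-\mu\}\,du,\tag{3}$$

where $P^{-1}$ is the quantile function. For normal $P$ this equals $c_\Lambda\sigma$, with $c_\Lambda=(\Lambda-\Lambda^{-1})\varphi(z_\Lambda)$. Here $\varphi$ is the standard normal density and $z_\Lambda$ is its $\Lambda/(1+\Lambda)$ quantile. A single binary modifier, indicating the side of the threshold, attains (3).

## 4 Weak-Modifier Sensitivity Model

### 4.1 The sensitivity model

**Definition 1 (Weak-modifier model).** The model with parameters $(\Lambda,b)$ holds if

$$Y(a)=m_a(X)+\sum_{j\ge1}g_{a,j}(X,U_j)+\varepsilon_a,$$

where the sum is finite or converges almost surely in both populations, and for each $a$ and almost every $x$:

1. (Independence) In each population, $\varepsilon_a,U_1,U_2,\dots$ are independent given $X=x$.
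2. (Weakness) Each $g_{a,j}(x,\cdot)$ takes values in an interval of length $b$.
3. (Stable noise) Given $X=x$, the noise $\varepsilon_a$ has the same law in both populations, with a moment generating function that is finite everywhere.
4. (Outcome shift) The laws $P$ and $Q$ satisfy (2).

We call such a pair $(P,Q)$ *admissible*.

The modifiers may be of any type and number, and their laws may change in any way consistent with (2). Bounded independent additive factors whose laws do not change can be absorbed into $\varepsilon_a$, so they need not be weak.

### 4.2 Sharp identification bounds

**Structure of the problem.** Condition (2) keeps the difference $G$ of the two cumulant generating functions within $[-L,L]$, and $\Delta=G'(0)$. A large shift therefore requires $G$ to oscillate quickly. The following lemma reduces the question of how quickly to a linear problem about binary modifiers. It is a variant of the classical exponential representation of Pick functions (Schilling, Song and Vondraček, 2012, Ch. 6).

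**Lemma 2 (Bernoulli structure).** *For every random variable $V\in[0,1]$ there is a probability measure $\nu$ on $[0,1]$ such that*

$$\log\mathbb Ee^{tV}=\int\log(1-p+pe^t)\,d\nu(p),\qquad t\in\mathbb R.$$

*In particular, $\mathbb EV=\int p\,d\nu$ and $\operatorname{Var}V=\int p(1-p)\,d\nu$. See Appendix A.1 for the proof.*

It turns out that an oscillation $L\sin(\omega bt)$ costs a variance of about $b^2L\omega e^{\pi\omega}/(8\pi)$. Solving for $\omega$ leads to the Lambert function $W$, the inverse of $u\mapsto ue^u$. Define

$$\xi=W\!\left(8\pi^2\Big(1+\frac{\sigma^2}{b^2L}\Big)\right),\qquad B(\sigma)=\frac{bL}{\pi}\Big(\xi+\frac6\xi\Big).$$

Let $\Delta^*(\sigma,b,\Lambda)$ be the supremum of $|\Delta|$ over admissible pairs with trial variance $\sigma^2$.

**Theorem 3 (Largest mean shift).**

*(i) For all $\sigma,b>0$ and $\Lambda>1$, we have $\Delta^*(\sigma,b,\Lambda)\le B(\sigma)$.*

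*(ii) For every $\Lambda_0>1$ and $M<\infty$ there is $\rho_0$ such that*

$$\Delta^*(\sigma,b,\Lambda)\ge\frac{bL}{\pi}\Big(\xi-\frac2\xi\Big)$$

*whenever $\Lambda\ge\Lambda_0$, $\sigma/b\ge\rho_0$ and $bL\xi\le M\sigma$. See Appendix A.2 for the proof.*

For fixed $\Lambda$, the two bounds differ by $O(b/\log(\sigma/b))$, which gives the formula in the abstract. Part (ii) uses a specially chosen trial law with countably many binary modifiers. The leading term is already attained by a simple trial law with finitely many.

Let $P_k$ be the law of $b\sum_{j=1}^kU_j$, where the $U_j$ are independent Bernoulli variables with prevalences $p_j=(j-\frac12)/k$. Its variance is asymptotic to $b^2k/6$.

**Theorem 4 (Sharp bounds for a given trial).** *Fix $\Lambda>1$. As $k\to\infty$, the supremum and infimum of $\Delta$ over admissible pairs $(P_k,Q)$ are*

$$\pm(1+o(1))\,\frac{b\log\Lambda}{\pi}\log k.$$

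*Both are reached, to this accuracy, by changing only the $k$ prevalences. See Appendix A.3 for the proof.*

For the same trial, (3) and the central limit theorem give endpoints $\pm(c_\Lambda+o(1))\,b\sqrt{k/6}$ in the unrestricted model.

**Corollary 5 (Target ATE and tipping point).** *Under Definition 1,*

$$|\tau^o-\tau^{\rm tr}|\le\sum_{a}\mathbb E^o[B(\sigma_a(X))]\le\sum_aB\Big(\sqrt{\mathbb E^o\sigma_a^2(X)}\Big).\tag{4}$$

*Next fix $\delta>0$ and consider all trials with $\sigma_a(x)\equiv\sigma$ and $\tau^{\rm tr}=2\delta\sigma$. Let $\Lambda^\star_b$ be the infimum of those $\Lambda$ for which the model permits $\tau^o\le0$ for some such trial. As $\rho=\sigma/b\to\infty$,*

$$\log\Lambda^\star_b\sim\frac{\pi\delta\rho}{\log\rho}.$$

*See Appendix A.4 for the proof.*

### 4.3 The role of each assumption

**Outcome-level versus modifier-level restrictions.** Suppose that the joint density ratio of finitely many independent modifiers lies in $[\Lambda^{-1},\Lambda]$, as in Nie et al. (2021). The essential ranges of the individual log ratios then have lengths $\lambda_j$ with $\sum_j\lambda_j\le2L$. Along the exponential path between the two laws of $U_j$, the derivative of $\mathbb Eg_{a,j}$ is a covariance bounded by $b\lambda_j/4$. Hence $|\Delta|\le bL/2$. The factor $\log k$ in Theorem 4 is therefore due to restricting only the outcome.

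**Noise.** Some tail condition is necessary. Laplace noise with scale $\beta$ can be translated by $\beta L$ without violating (2), and arbitrarily weak modifiers can produce a translation.

**Dependence and interactions.** A *dependency graph* for $V_1,\dots,V_k$ is a graph on the indices such that any two disjoint sets with no edge between them index independent families. This covers linked modifiers and sparse interactions such as $V_j=g_j(U_j,U_{j+1})$.

**Proposition 6 (Dependent modifiers).** *Replace the sum in Definition 1 by $\sum_{j\le k}V_j$, independent of the noise, where each $V_j$ lies in an interval of length $b$. Suppose that in each population the $V_j$ have a dependency graph with degrees less than $D$. Then*

$$|\Delta|\le2e^2DbL\,\big\lceil\log\{1+k/(DL)\}\big\rceil.$$

*For fixed $\Lambda$ and $k/D\to\infty$, this order is attained. See Appendix A.5 for the proof.*

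**Tail trimming.** Theorem 3 uses (2) far into the tails. In their simulations, Asiaee et al. (2026) calibrate $\Lambda$ on a central range of outcomes instead. Accordingly, let $\Delta_T^*$ be the largest $|\Delta|$ at trial variance $\sigma^2$ when there is no noise and (2) is required only on subsets of $[\mu-T\sigma,\mu+T\sigma]$.

**Theorem 7 (Trimmed likelihood ratio).** *Fix $\Lambda>1$ and an odd integer $d\ge1$. Let $\rho=\sigma/b\to\infty$ and $T\to\infty$ with*

$$\rho^{1-2/d}\ll T\ll\rho^{1-2/(d+2)}.$$

*Then $\Delta_T^*\le(d+o(1))\,\sigma L/T$. For the trial laws $P_k$, shifts of $\pm(d-o(1))\,\sigma L/T$ are attained. See Appendix A.6 for the proof.*

The constant jumps from 1 to 3 at $T\asymp\rho^{1/3}$, from 3 to 5 at $T\asymp\rho^{3/5}$, and so on. In each of these regimes the shift is still $o(\sigma)$.

## 5 Estimation

The last bound in (4) requires no conditional distribution to be estimated. Suppose the randomization probability is constant. Let $p_i^{(a)}$ be estimated target-to-trial covariate density ratios, normalized to sum to one in arm $a$. Compute

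$$\hat\mu_a=\sum_ip_i^{(a)}Y_i,\qquad \hat\sigma_a^2=\sum_ip_i^{(a)}(Y_i-\hat\mu_a)^2,$$

and report

$$\hat\mu_{+1}-\hat\mu_{-1}\ \pm\ \{B(\hat\sigma_{+1})+B(\hat\sigma_{-1})\}.$$

Given the weights, this takes $O(n)$ time. If the true density ratio is bounded and is estimated uniformly consistently, the law of large numbers shows that the center converges to $\tau^{\rm tr}$. It also shows that $\hat\sigma_a^2$ converges to $\mathbb E^o\sigma_a^2(X)+\operatorname{Var}^o\mu_a^r(X)$. Since $B$ is increasing, the limiting interval contains $\tau^o$. It may be intersected with any other valid outcome-shift interval.

## 6 Numerical Illustration

The table evaluates Theorem 3(i) at $\Lambda=2$. The unrestricted bound for a normal outcome is $0.545\,\sigma$.

| $\sigma/b$ | 3 | 5 | 10 | 30 | 100 |
|---|---|---|---|---|---|
| $B(\sigma)/\sigma$ | 0.475 | 0.315 | 0.180 | 0.073 | 0.027 |

Consider a transported effect of half a standard deviation. With normal outcomes, the unrestricted tipping point is about $1.37$. Under Definition 1 with $b=\sigma/30$, bound (4) still excludes zero at $\Lambda=14$.

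## 7 Conclusion and Future Work

The outcome-shift bounds are valid for any number of modifiers, but independent additive weak modifiers with light-tailed noise cannot come close to attaining them. The largest shift they can produce is logarithmic in the outcome standard deviation, and Theorem 3 determines it up to a vanishing error.

**Discussion and future work.** An analyst who accepts (2) at all outcome values can report much narrower intervals. An analyst who expects many weak modifiers to shift the mean appreciably should conclude that (2) with moderate $\Lambda$ excludes that scenario, and that a trimmed ratio is more suitable. Theorem 3 is sharp over trial laws with a given variance, and Theorem 4 is sharp to first order for one family of trial laws. The exact identified set for an arbitrary trial law may be smaller and remains open.

## References

- Asiaee, A., Pal, S., Beck, C. and Huling, J. D. (2026). Sharp bounds for treatment effect generalization under outcome distribution shift. *CLeaR*. arXiv:2602.09595.
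- Asiaee, A., Pal, S. and Huling, J. D. (2026). Omitted-variable sensitivity analysis for generalizing randomized trials. arXiv:2603.27788.
- Boas, R. P. (1954). *Entire Functions*. Academic Press.
- Cornfield, J. et al. (1959). Smoking and lung cancer: recent evidence and a discussion of some questions. *J. Natl. Cancer Inst.* 22.
- Darroch, J. N. (1964). On the distribution of the number of successes in independent trials. *Ann. Math. Statist.* 35.
- Daskalakis, C. and Papadimitriou, C. (2015). Sparse covers for sums of indicators. *Probab. Theory Related Fields* 162.
- Ding, P. and VanderWeele, T. J. (2016). Sensitivity analysis without assumptions. *Epidemiology* 27.
- Dorn, J. and Guo, K. (2023). Sharp sensitivity analysis for inverse propensity weighting via quantile balancing. *JASA* 118.
- Dümbgen, L. and Wellner, J. A. (2020). The density ratio of Poisson binomial versus Poisson distributions. arXiv:1910.03444.
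- Féray, V., Méliot, P.-L. and Nikeghbali, A. (2016). *Mod-ϕ Convergence*. Springer.
- Kemp, A. W. (1997). Characterizations of a discrete normal distribution. *J. Statist. Plann. Inference* 63.
- Michelen, M. and Sahasrabudhe, J. (2019). Central limit theorems and the geometry of polynomials. arXiv:1908.09020.
- Nie, X., Imbens, G. and Wager, S. (2021). Covariate balancing sensitivity analysis for extrapolating randomized trials across locations. arXiv:2112.04723.
- Pitman, J. (1997). Probabilistic bounds on the coefficients of polynomials with only real zeros. *J. Combin. Theory A* 77.
- Roos, B. (2000). Binomial approximation to the Poisson binomial distribution: the Krawtchouk expansion. *Theory Probab. Appl.* 45.
- Schilling, R., Song, R. and Vondraček, Z. (2012). *Bernstein Functions*, 2nd ed. De Gruyter.
- Tan, Z. (2006). A distributional approach for causal inference using propensity scores. *JASA* 101.
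- Wang, P. (2026). Nested sensitivity envelopes for transported quantile treatment effects. arXiv:2605.09264.
- Zhang, Y., Xu, W. and Tan, Z. (2025). Enhanced marginal sensitivity model and bounds. Preprint.

## Appendix A. Proofs

Rescale so that $b=1$. Write

$$f_t(p)=\log(1-p+pe^t),\qquad \varsigma(s)=\frac1{1+e^{-s}},\qquad \ell=\varsigma'=\varsigma(1-\varsigma).$$

Let $K_P$ be the cumulant generating function of $P$, let $P_t$ be its exponential tilt by $t$, and let $G=K_Q-K_P$. Then $G(0)=0$ and $G'(0)=\Delta$, and (2) implies $|G|\le L$ on $\mathbb R$.

### A.1 Proof of Lemma 2

The claim is trivial if $V\in\{0,1\}$ almost surely. Otherwise $\mathbb Ee^{z(V-1/2)}$ has positive real part for $|\operatorname{Im}z|\le\pi$. Thus $K(z)=z/2+\operatorname{Log}\mathbb Ee^{z(V-1/2)}$ is analytic there, with bounded imaginary part, and $u(t)=\pi^{-1}\operatorname{Im}K(t+i\pi)$ is continuous with values in $(0,1)$.

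For $\theta\in(0,1)$, we have $u(t)\ge\theta$ exactly when

$$\mathbb E\big[e^{t(V-\theta)}\sin\pi(V-\theta)\big]\ge0.$$

This expectation is nondecreasing in $t$, because $v\sin\pi v\ge0$ on $[-1,1]$. Hence $u$ is nondecreasing.

Choose $\nu$ so that $\log\{(1-p)/p\}\in[-\infty,\infty]$ has distribution function $u$ on $\mathbb R$. Then $\nu$ has no atoms in $(0,1)$. The function $\tilde K(z)=\int\operatorname{Log}(1-p+pe^z)\,d\nu$ is analytic for $|\operatorname{Im}z|<\pi$. By bounded convergence, its imaginary part extends continuously to $t+i\pi$, with value $\pi\nu\{pe^t>1-p\}=\pi u(t)$.

So $\operatorname{Im}(K-\tilde K)$ is bounded and harmonic on $0<\operatorname{Im}z<\pi$ and vanishes on both edges. It is therefore zero. Since $K(0)=\tilde K(0)$, we get $K=\tilde K$. ∎

**Consequences for sums.** Let $P$ be the law of an almost surely convergent sum of independent variables, each with range at most one. By the three-series theorem, the series of means and of variances converge. Since $|\ell'|\le\ell$, we have $0\le f_t(p)-pt\le e^{|t|}p(1-p)$. The moment generating functions of the partial sums are thus bounded at each $t$, and converge to that of $P$ by uniform integrability. Adding the measures from Lemma 2 gives

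$$K_P(t)=\mu_Pt+\int\{f_t(p)-pt\}\,d\nu_P,\qquad\sigma_P^2=\int p(1-p)\,d\nu_P.\tag{5}$$

Because $\partial_t^2f_t(\varsigma(s))=\ell(t+s)$, it follows that

$$e^{-|t|}\sigma_P^2\le K_P''(t)\le e^{|t|}\sigma_P^2,\qquad|K_P^{(m)}|\le C_mK_P''\quad(m\ge2).\tag{6}$$

### A.2 Proof of Theorem 3

#### Part (i)

The noise cancels from $G$. We may therefore take $K_P$ and $K_Q$ to be of the form (5), with $\sigma_P\le\sigma$ and $|G|\le L$. Note that $\xi\ge W(8\pi^2)>3.2$. Put

$$\omega=\frac\xi\pi,\qquad h(z)=\frac1{4\sinh^2(z/2)},\qquad t_n=\frac{(n+\frac12)\pi}\omega,\qquad\kappa_n=\frac{(-1)^nh(t_n)}\omega\quad(n\in\mathbb Z).$$

Then $t_{-n-1}=-t_n$, $\kappa_{-n-1}=-\kappa_n$ and $h(t\pm i\pi)=-\ell(t)$. Define

$$F(p)=\sum_n\kappa_nf_{t_n}(p),\qquad \alpha=F(1)=\sum_n\kappa_nt_n.$$

We will show that $\sum_n\kappa_nG(t_n)$ is close to $\alpha G'(0)$.

**Step 1 (size of the coefficients).** In the strip $|\operatorname{Im}z|\le\pi$, the function $h(z)\tan\omega z$ has residue $\omega$ at $0$ and residue $-|\kappa_n|$ at $t_n$. Hence

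$$\omega-\sum_n|\kappa_n|=\frac1\pi\int\ell(t)\operatorname{Im}\tan(\omega t+i\xi)\,dt\ge\frac{\tanh\xi}\pi.\tag{7}$$

**Step 2 (an identity for $F$).** Fix $s\in\mathbb R$. The residues of $\varsigma(z+s)h(z)\sec\omega z$ are:

- $-\kappa_n\varsigma(s+t_n)$ at $t_n$;
- $\ell(s)\operatorname{sech}(2m\xi)$, plus a term odd in $m$, at $2\pi im$;
- $-\ell(s)\sec(-\omega s+(2m+1)i\xi)$ at $-s+(2m+1)\pi i$.

Integrate around rectangles with sides $\operatorname{Re}z=\pm j'\pi/\omega$ and $\operatorname{Im}z=\pm(2j+\frac12)\pi$. The vertical integrals vanish as $j'\to\infty$. On the horizontal sides, $|\varsigma|\le1$, $|h|=1/(2\cosh\operatorname{Re}z)$, and the secant tends to zero uniformly as $j\to\infty$. So the residues sum to zero.

Now $\frac d{ds}F(\varsigma(s))=\sum_n\kappa_n\varsigma(s+t_n)$. Expanding $\sec\zeta=2\sum_{j\ge0}(-1)^je^{(2j+1)i\zeta}$ for $\operatorname{Im}\zeta>0$ and pairing conjugate terms, we obtain

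$$F'(\varsigma(s))=\sum_{m\in\mathbb Z}\operatorname{sech}(2m\xi)-\sum_{j\ge0}c_j\cos((2j+1)\omega s),\qquad c_j=\frac{2(-1)^j}{\sinh((2j+1)\xi)}.\tag{8}$$

**Step 3 ($F$ is almost linear).** The logistic density has characteristic function $\hat\ell(\theta)=\pi\theta/\sinh\pi\theta$. Integrate (8) against $\ell$. The second sum becomes an alternating series with decreasing terms, so

$$\alpha\ge1-\frac{2\xi}{\sinh^2\xi}\ge\Big(1+\frac{0.46}{\xi^2}\Big)^{-1}.\tag{9}$$

The numerical inequalities here and in (10) need checking only at $\xi=3.2$, since $\xi^3/\sinh\xi$ and $\xi e^{-2\xi}$ decrease beyond that point.

For $p=\varsigma(s)$, (8) also gives

$$F(p)-\alpha p=-\sum_jc_jJ_{(2j+1)\omega}(s),\qquad J_\theta(s)=\int_{-\infty}^s\{\cos\theta u-\hat\ell(\theta)\}\ell(u)\,du.$$

Since $J_\theta$ is odd, take $s\le0$, so that $p\le\frac12$. Integrate by parts using $(e^{i\theta u}\ell)'=(i\theta+1-2\varsigma)e^{i\theta u}\ell$. This yields

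$$\Big|\int_{-\infty}^se^{i\theta u}\ell\,du\Big|\le\frac{\ell(s)}\theta+\frac2{\theta^2}\int_{-\infty}^s\ell^2\,du.$$

Here $2\int_{-\infty}^s\ell^2=p^2-\frac23p^3\le\frac23p(1-p)$, and also $p\le2p(1-p)$. Therefore

$$|J_\theta(s)|\le p(1-p)\Big\{\frac1\theta+\frac2{3\theta^2}+2\hat\ell(\theta)\Big\}.$$

The term in braces decreases in $\theta$, and $\sum_j|c_j|\le4e^{-\xi}(1-e^{-2\xi})^{-2}$. Thus

$$\frac{|F(p)-\alpha p|}{p(1-p)}\le\frac{4\pi}{\xi e^\xi}\cdot\frac{1+\frac{2\pi}{3\xi}+\frac{2\xi^2}{\pi\sinh\xi}}{(1-e^{-2\xi})^2}\le\eta:=\frac{4\pi}{\xi e^\xi}\Big(1+\frac{3.9}\xi\Big).\tag{10}$$

**Step 4 (summing over modifiers).** We claim that

$$\sum_n\kappa_nG(t_n)=\alpha\Delta+\int\{F(p)-\alpha p\}\,d(\nu_Q-\nu_P).\tag{11}$$

By (5) and dominated convergence, it suffices to bound the partial sums $\sum_{-N\le n<N}\kappa_n\{f_{t_n}(p)-pt_n\}$ by $C_\omega\, p(1-p)$, uniformly in $N$. They change sign under $p\mapsto1-p$, so let $p\le\frac12$. For $t<0$ we have $|f_t(p)|\le2p$, so these terms and all the linear terms sum absolutely to $O(p)$. For $t>0$,

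$$h(t)f_t(p)=\frac{e^t}{e^t-1}\cdot\frac{\log\{1+p(e^t-1)\}}{e^t-1}$$

is positive and decreasing. The remaining sum is thus alternating and bounded by its first term, which is $O(p)$. This proves (11).

**Step 5 (the target variance).** With $y=\sinh^2(t/2)$, we have $f_t(p)+f_{-t}(p)=\log\{1+4yp(1-p)\}$. By concavity this lies between $4p(1-p)\log(1+y)$ and $4yp(1-p)$. So $G(t)+G(-t)\le2L$ gives

$$4\sigma_Q^2\log(1+y)\le4y\sigma^2+2L.$$

Using $\log(1+y)\ge2y/(2+y)$ and $y=\sqrt L/\sigma$, we get $\sigma_Q\le\sigma+\sqrt L/2$.

Let $v=\sigma^2/L$, so that $2(1+v)=\xi e^\xi/(4\pi^2)$. Then

$$\sigma_P^2+\sigma_Q^2\le2L(1+v)\Big\{1+\frac{\sqrt v-7/4}{2(1+v)}\Big\}\le\frac{L\xi e^\xi}{4\pi^2}\Big(1+\frac{0.5}\xi\Big).\tag{12}$$

For the last inequality, the fraction in braces is at most $1/14$, which suffices for $\xi\le7$. It is also at most $\frac12(1+v)^{-1/2}=\pi\sqrt{2/(\xi e^\xi)}$, which suffices for $\xi\ge7$.

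**Step 6 (conclusion).** By (10) and (11), $\alpha|\Delta|\le L\sum_n|\kappa_n|+\eta(\sigma_P^2+\sigma_Q^2)$. Inserting (7), (9) and (12),

$$
\begin{aligned}
\frac{\pi|\Delta|}L&\le\Big(1+\frac{0.46}{\xi^2}\Big)\Big\{\xi-\tanh\xi+\Big(1+\frac{3.9}\xi\Big)\Big(1+\frac{0.5}\xi\Big)\Big\}\\
&\le\Big(1+\frac{0.46}{\xi^2}\Big)\Big(\xi+\frac{5.1}\xi\Big)\le\xi+\frac6\xi.\qquad\blacksquare
\end{aligned}
$$

#### Part (ii)

**Step 1 (from $G$ to the likelihood ratio).** We use Platonov's local limit theorem (see Pitman, 1997, Section 2). If $S$ is a sum of independent Bernoulli variables with mean $m$ and variance $s^2$, then

$$\sup_{y\in\mathbb Z}\big|s\,\mathbb P(S=y)-\varphi((y-m)/s)\big|\le C/s,$$

with $C$ universal. By translation and passage to the limit, this also holds for convergent series of independent Bernoulli variables with signs. That class is closed under tilting.

Let $P$ and $Q$ be laws of this kind. For an integer $y$, suppose $K_P'(t)=y$, and put $\sigma_t^2=K_P''(t)$. We have $Q(y)/P(y)=e^{G(t)}Q_t(y)/P_t(y)$. The law $Q_t$ has mean $y+G'(t)$ and variance $\sigma_t^2+G''(t)$. Applying the theorem to $P_t$ and $Q_t$ gives

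$$\log\frac{Q(y)}{P(y)}=G(t)+O\Big(\frac1{\sigma_t}+\frac{|G''(t)|+G'(t)^2}{\sigma_t^2}\Big).\tag{13}$$

This holds uniformly when $G'(t)/\sigma_t$ is bounded, $|G''(t)|\le\sigma_t^2/2$ and $\sigma_t$ is sufficiently large.

**Step 2 (discrete normal blocks).** Let $\omega=\xi/\pi$ and $q=e^{-\xi}$. Let $Z_c$ have mass proportional to $e^{-\pi(j-c)^2/\omega}$ at $j\in\mathbb Z$. Apply Jacobi's identity

$$\sum_ju^{j^2}z^j=\prod_{n\ge1}(1-u^{2n})(1+u^{2n-1}z)(1+u^{2n-1}z^{-1})$$

with $u=e^{-\pi/\omega}$ and $z=e^{t+2\pi c/\omega}$. It shows that $Z_c$ has the law of $\sum_{n\ge1}(U_n-U_n')$, for independent Bernoulli variables with log odds $-(2n-1\mp2c)\pi/\omega$. Changing $c$ therefore changes only the prevalences.

By Poisson summation, with $\vartheta(c)=\sum_mq^{m^2}e^{2\pi imc}$,

$$\log\mathbb Ee^{tZ_c}=ct+\frac{\omega t^2}{4\pi}+\log\frac{\vartheta(c+\omega t/2\pi)}{\vartheta(c)}.$$

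Moreover $\log\vartheta(c)=2q\cos2\pi c+O(q^2)$, uniformly together with its first two derivatives.

**Step 3 (the two populations).** The assumption $L\xi\le M\sigma$ gives $\sigma^2/L\ge\sigma/M$. So $\xi\to\infty$ uniformly as $\sigma\to\infty$, and

$$\sigma^2\sim\sigma^2+L=\frac{L\omega}{8\pi q}.$$

Constants below depend only on $\Lambda_0$ and $M$. Let $N$ be the largest even integer with $4Nq\le L(1-\xi^{-2})$. In the trial, add $N$ independent blocks with $c=\frac14$. In the target, give half of the blocks $c=-\frac14$ and the other half $c=\frac34$. The linear and quadratic terms cancel, and $\vartheta$ is even with period one. Hence

$$G(t)=N\log\frac{\vartheta(-\frac14+\omega t/2\pi)}{\vartheta(\frac14+\omega t/2\pi)}=L(1-\xi^{-2})\sin\omega t+O(Lq).$$

Differentiating the exact expression gives $G'=O(L\xi)$, $G''=O(L\xi^2)$ and, for large $\sigma$,

$$\Delta=G'(0)=\frac L\pi\Big(\xi-\frac1\xi\Big)+O(Lq\xi)\ge\frac L\pi\Big(\xi-\frac2\xi\Big).$$

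**Step 4 (admissibility).** Uniformly in $t$,

$$\sigma_t^2=\frac{N\omega}{2\pi}+O(L\xi^2)=(1-\xi^{-2})\sigma^2+O(L\xi^2).$$

For large $\sigma$ this lies in $[\sigma^2/2,\sigma^2]$, so $K_P'$ maps onto $\mathbb R$. The conditions for (13) hold at every integer $y$, and its error term is $O(Le^{-\xi/2})$. Thus

$$\Big|\log\frac{Q(y)}{P(y)}\Big|\le L\{1-\xi^{-2}+O(e^{-\xi/2})\}\le L.$$

Finally, add common normal noise to raise the trial variance to exactly $\sigma^2$. This preserves both (2) and $\Delta$. ∎

### A.3 Proof of Theorem 4

The upper bound follows from Theorem 3(i), because $\xi\sim\log k$. For the lower bound we realize a prescribed $G$ by moving prevalences.

**Lemma 8.** *Let $H(z)=H_k(z)$ be $e^{-z^2}$ times either a real odd polynomial or a real multiple of $\sin\omega z$. Suppose*

$$|H^{(m)}(t+i\pi)|\le\epsilon_kk\,e^{-t^2/2}\qquad(m=0,1,2;\ t\in\mathbb R),$$

*where $\epsilon_k\to0$. For large $k$ there are prevalences $q_1,\dots,q_k$, each within $O(\epsilon_k)$ of $p_j$ in log odds, whose Bernoulli sum $Q$ satisfies, with $P=P_k$,*

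$$\sup_t\{|G-H|+|G'-H'|\}=O(1/k),\qquad|G''(t)|=O(\epsilon_k\sigma_t^2).$$

*Proof.* Put $n(s)=\pi^{-1}\operatorname{Im}H(-s+i\pi)$. The residue theorem for $H(z)/(1-e^{z-t})$ on $|\operatorname{Im}z|\le\pi$ gives $H(t)=\int\varsigma(t+s)n(s)\,ds$. Subtracting the value at $t=0$,

$$H(t)=\int_0^1f_t'(p)\,n(\operatorname{logit}p)\,dp,$$

where the prime denotes differentiation in $p$.

Let $\Phi(p)=p-n(\operatorname{logit}p)/k$. By the Gaussian decay of $n$, $n'$ and $n''$, the function $\Phi(p)-p$ and its first two derivatives are $O(\epsilon_k\{p(1-p)\}^3)$. So $\Phi$ is a diffeomorphism of $[0,1]$ for large $k$, and its inverse $\Psi$ obeys the same bounds.

Set $q_j=\Psi(p_j)$. This gives the claim about log odds, and the claim about $G''$ follows from $|\ell'|\le\ell$. Let $R_t=f_t\circ\Psi-f_t$. Integration by parts and a change of variables give

$$H(t)=k\int_0^1R_t(u)\,du,\qquad\text{while}\qquad G(t)=\sum_jR_t(p_j).$$

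For $m=1,2,3$, the $m$th derivatives in $p$ of both $f_t$ and $\partial_tf_t$ are $O(\{p(1-p)\}^{-m})$, uniformly in $t$. Hence $R_t$ and $\partial_tR_t$ have uniformly bounded second derivatives in $u$. The error bound for the midpoint rule completes the proof. ∎

Fix $\gamma\in(0,1)$ and apply the lemma to

$$H(t)=\pm\gamma L\sin(\omega t)e^{-t^2},\qquad\omega=\frac{\gamma\log k}\pi.$$

We may take $\epsilon_k=O(k^{\gamma-1}\log^2k)$. Then $\Delta=\pm\gamma^2\pi^{-1}L\log k+o(1)$, $|G|\le\gamma L+o(1)$ and $G'=O(\log k)$.

To check (2), let $0<y<k$ be an integer and choose $t$ with $K_P'(t)=y$.

- If $\sigma_t>\log^2k$, then (13) gives $\log\{Q(y)/P(y)\}=G(t)+o(1)$.
- If $\sigma_t\le\log^2k$, coupling the tilted Bernoulli variables gives $|Q_t(y)-P_t(y)|=O(\epsilon_k\sigma_t^2)$. A Bernoulli sum with integer mean has its mode at the mean (Darroch, 1964), so Chebyshev's inequality gives $P_t(y)\ge3/\{4(4\sigma_t+1)\}$. The same conclusion follows.

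At $y=0$ and $y=k$, the log ratios are $G(-\infty)$ and $G(+\infty)$, both $O(1/k)$. Thus (2) holds for large $k$. Let $\gamma\uparrow1$. ∎

### A.4 Proof of Corollary 5

The first inequality in (4) follows from (1) and Theorem 3(i). The derivative of $B$ with respect to $\sigma^2$ is a positive constant times $(1-6\xi^{-2})e^{-\xi}/(1+\xi)$. This is positive and decreasing for $\xi\ge3.2$. So $B$ is increasing and concave in $\sigma^2$, and Jensen's inequality gives the second inequality.

Now take $L=c\rho/\log\rho$ with $c>0$ fixed. Then $\xi\sim\log\rho$, Theorem 3(ii) applies, and both bounds in that theorem equal $(c/\pi+o(1))\sigma$.

If $c<\pi\delta$, then for large $\rho$, (4) forces $\tau^o>0$ at this $\Lambda$ and hence at every smaller one. If $c>\pi\delta$, let $S$ be the variable constructed in part (ii), centered at its trial mean. Set $Y(a)=a(\delta\sigma-S)$. Then $\tau^{\rm tr}=2\delta\sigma$ and $\tau^o=2(\delta\sigma-\Delta)<0$ for large $\rho$. ∎

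### A.5 Proof of Proposition 6

We use two published facts.

1. If $k$ variables bounded by $A$ in absolute value have a dependency graph with degrees less than $D$, the $m$th cumulant of their sum is at most $2^{m-1}m^{m-2}kD^{m-1}A^m$ in absolute value (Féray, Méliot and Nikeghbali, 2016, Ch. 9).
2. A polynomial $R$ of degree at most $d$ satisfies $|R'(0)|\le(d/\lambda)\sup_{|t|\le\lambda}|R(t)|$ (Bernstein's inequality).

Center each variable at the midpoint of its range, so that $A=\frac12$. For $m\ge2$, the $m$th Taylor coefficient of $G$ is then at most $(k/D)(eD)^m$ in absolute value.

Take $\lambda=1/(e^2D)$ and $d=\lceil\log\{1+k/(DL)\}\rceil$. On $[-\lambda,\lambda]$, the terms of degree above $d$ sum to at most $(k/D)e^{-d}\le L$. The Taylor polynomial of degree $d$ is therefore bounded by $2L$ there, and Bernstein's inequality gives $|\Delta|\le2e^2DLd$.

For attainment, apply Theorem 4 with $\lfloor k/D\rfloor$ modifiers and replace each by $D$ identical copies. ∎

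### A.6 Proof of Theorem 7

Let $I=[\mu-T\sigma,\mu+T\sigma]$ and $\lambda=T/\sigma\to0$. Fix $\gamma\in(0,1)$.

**Step 1 (variances).** By Chebyshev's inequality and the trimmed constraint, $Q([\mu-2\sigma,\mu+2\sigma])\ge3/(4\Lambda)$. The Berry–Esseen theorem bounds the same probability by $C(\sigma+1)/\sigma_Q$. So $\sigma_Q=O(\sigma)$.

By (6), for $|t|\le\gamma\lambda$ both tilted laws have standard deviation at most $C_1\sigma$, and $|K_P'(t)-\mu|\le(\gamma+o(1))T\sigma$. Hence $P_t(I)\to1$ uniformly. The interval $I_t=[K_P'(t)-2C_1\sigma,\,K_P'(t)+2C_1\sigma]$ lies in $I$ and has $P_t(I_t)\ge3/4$.

**Step 2 ($G$ is bounded).** On $I$ we have $dQ_t/dP_t=e^{-G(t)}\,dQ/dP$. Therefore

$$e^{-G(t)-L}P_t(I)\le Q_t(I)\le e^{-G(t)+L}.$$

The left inequality gives $G(t)\ge-L-o(1)$.

If $G(t)\le L+1$, then $Q_t(I_t)\ge3/(4e\Lambda^2)$. Chebyshev's inequality then gives $|K_Q'(t)-K_P'(t)|=O(\sigma)$, and so $Q_t(I)\to1$ uniformly. The right inequality now yields $G(t)\le L+o(1)$. Since $G$ is continuous and $G(0)=0$, it never reaches $L+1$. Thus $|G|\le L+o(1)$ on $[-\gamma\lambda,\gamma\lambda]$.

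**Step 3 (upper bound).** By (6), the odd part of $G$ differs on this interval from its Taylor polynomial of degree $d$ by

$$O(\sigma^2\lambda^{d+2})=O(T^{d+2}/\sigma^d)=o(1).$$

Bernstein's inequality gives $|\Delta|\le d(L+o(1))/(\gamma\lambda)$. Let $\gamma\uparrow1$.

**Step 4 (attainment).** Let $P=P_k$, so that $k\asymp\sigma^2$, and let $\mathcal T_d$ be the Chebyshev polynomial of degree $d$. Apply Lemma 8 to

$$H(t)=\pm\gamma L\,\mathcal T_d(\gamma t/\lambda)\,e^{-t^2},\qquad \epsilon_k=O(\lambda^{-d}/k)=O(\sigma^{d-2}/T^d)\to0.$$

For an integer $y\in I$, (6) shows that the solution of $K_P'(t)=y$ has $|t|\le(1+o(1))\lambda\le\lambda/\gamma$. At such $t$ we have $|H(t)|\le\gamma L$, $\sigma_t\sim\sigma$ and $G'(t)=O(1/\lambda)=o(\sigma)$. By (13),

$$\big|\log\{Q(y)/P(y)\}\big|\le\gamma L+o(1)\qquad\text{on }I.$$

Since $d$ is odd, $|\mathcal T_d'(0)|=d$. Hence $|\Delta|=\gamma^2dL\sigma/T+o(1)$, with either sign available. Let $\gamma\uparrow1$. ∎
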